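# UNIFORM MOMENT BOUNDS FOR PRODUCT OF SPACINGS RATIOS WITH APPLICATIONS IN BAYESIAN NONPARAMETRICS AND IN TESTING OF UNIMODALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A likelihood ratio has mean at most one under the true distribution. This paper asks whether the product of spacings, a common substitute for the likelihood, obeys the same inequality. For $n$ independent observations from a continuous distribution on the line, the usual ratio of two products of spacings can have infinite mean, although each moment of order $\alpha\in(0,1)$ is bounded uniformly in $n$ and in the two distributions. When the two outer spacings are merged into one, the supremum of the mean over all continuous true distributions and all alternatives is at most $17\sqrt n$, and it converges to $1$ as $n\to\infty$. No density is assumed. The proof goes through the Hilbert transform. As a consequence, posteriors built from spacings are consistent in probability, in Kolmogorov distance, whenever the truth is in the Kullback–Leibler support of the prior. A spacings ratio also yields a test of unimodality with a finite-sample level guarantee. Its exponent is optimal at every density in the Kullback–Leibler support of the prior.

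*Key words and phrases:* E-value, Hilbert transform, information inequality, numerical radius, posterior consistency, spacing, unimodal density.

## 1. Introduction

Much of the theory of likelihood rests on one inequality. If $X_1,\dots,X_n$ are i.i.d. with density $f_0$, then for every density $f$,

$$E\prod_{i=1}^n \frac{f(X_i)}{f_0(X_i)}\le 1. \tag{1.1}$$

This needs no regularity, and it survives averaging over $f$. It underlies the posterior consistency theorem of Schwartz (1965) and the universal tests of Wasserman *et al.* (2020). When the likelihood is unbounded, as it is over the class of unimodal densities, a standard remedy is to replace it by the product of spacings of Cheng and Amin (1983) and Ranneby (1984). Does (1.1) survive this replacement?

To state the question precisely, let $X_1,\dots,X_n$ be i.i.d. with a continuous distribution function $F_0$. Distribution functions are identified with their measures. The order statistics cut the line into intervals $I_j=(X_{j-1,n},X_{j,n}]$, $1\le j\le n+1$, of which $I_1$ and $I_{n+1}$ are unbounded. For a finite measure $F$ put

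$$\mathcal P_n(F)=\prod_{j=1}^{n+1}F(I_j),\qquad \mathcal P_n^\circ(F)=F(I_1\cup I_{n+1})\prod_{j=2}^{n}F(I_j).$$

The first product is the criterion of the maximum product of spacings (MPS) method. The second is its *circular* version, obtained by joining the two ends of the line. We call the $n$ sets appearing in it the *circular cells*. Define

$$\Lambda_n(F)=\frac{\mathcal P_n(F)}{\mathcal P_n(F_0)},\qquad \Lambda^\circ_n(F)=\frac{\mathcal P^\circ_n(F)}{\mathcal P^\circ_n(F_0)},\qquad c_n=\sup_{F_0,F}E\Lambda_n^\circ(F).$$

The supremum is over all continuous $F_0$ and all probability distributions $F$, including discrete and singular ones. Taking $F=F_0$ shows that $c_n\ge1$.

The consistency theory of Shao and Hahn (1999) is founded on their information-type inequality. For fixed $F_0$ and $F$ with densities $f_0$ and $f$, it says that

$$\limsup_{n\to\infty}\frac1{n+1}\log\Lambda_n(F)\le\int\log\frac f{f_0}\,dF_0\quad\text{a.s.} \tag{1.2}$$

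This is the counterpart of the strong law for log likelihood ratios. Unlike (1.1), it gives no control when $F$ changes with $n$ or is averaged over a prior. The obstacle is that the factors of $\Lambda_n$ are dependent, and an alternative that oscillates on the scale of the spacings could conceivably exploit this dependence to gain a factor $e^{cn}$.

We show that it cannot. The main result is

$$c_n\le17\sqrt n\ \text{ for all } n,\qquad \lim_{n\to\infty}c_n=1. \tag{1.3}$$

Thus the circular ratio satisfies (1.1) up to a factor $1+o(1)$ that depends on $n$ alone. For the usual ratio and $\alpha>0$, we show that $\sup_{n,F_0,F}E\Lambda_n(F)^\alpha$ is finite if and only if $\alpha<1$. We do not decide whether $c_n=1$ for every $n$.

Section 2 reviews earlier work and proves the lemmas. Section 3 contains the moment theorems. Section 4 applies them to posterior distributions built from spacings and to testing for a unimodal density with unknown mode.

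## 2. Remarks and lemmas

Inequality (1.2) comes from Shao and Hahn (1995). Further consistency theorems for the MPS method are in Ekström (1998) and Shao (2001). For smooth parametric models, Ghosh and Jammalamadaka (2001) treat asymptotic normality of spacings estimators, and Ekström (2013) gives analogues of likelihood ratio tests. Coolen and Newby (1994) use the product of spacings in Bayes' formula. Chan *et al.* (2022) study spacings statistics for testing shape constraints. Hao and Chan (2026) use the largest spacings to build e-values, that is, nonnegative statistics with null mean at most one. Theirs are products of predictable Bernoulli likelihood ratios, and do not involve $\Lambda_n$.

The only earlier bound on $\Lambda_n(F)$ known to us that holds for all $F$ is the arithmetic-geometric mean bound $\Lambda_n(F)\le\prod_j[(n+1)F_0(I_j)]^{-1}$. Its right side is $e^{\gamma n+o_P(n)}$, where $\gamma$ is Euler's constant (Darling (1953)).

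We begin with a reduction. Replacing $X_i$ by $F_0(X_i)$, and $F$ by its image under $F_0$, almost surely changes no spacing. So $F_0$ may be taken uniform on $[0,1]$. For $\Lambda_n^\circ$ we regard $[0,1]$ as the circle $\mathbf R/\mathbf Z$. Convolve $F$ with a wrapped normal density whose variance tends to zero. Almost surely the masses of all cells converge. By Fatou's lemma, *$c_n$ is therefore the supremum over those $F$ that have a smooth positive density on the circle.* Also, by homogeneity, every finite measure $F$ satisfies

$$E\Lambda_n^\circ(F)\le c_nF(\mathbf R)^n. \tag{2.1}$$

Let $\mathcal G$ be the class of $C^1$ maps $\Gamma$ of $\mathbf R$ onto $\mathbf R$ with $\Gamma'>0$. For $\Gamma\in\mathcal G$ and $\lambda>0$ write

$$s(x,y)=\Gamma(y)-\Gamma(x),\qquad k(x,y)=\frac{s(x,y)}{y-x},\qquad t_\lambda(x,y)=\lambda k(x,y)e^{-\lambda s(x,y)}1\{x<y\}.$$

We call $s(x,y)$ the *mass* of the interval $(x,y)$. Let $T_\lambda f(x)=\int t_\lambda(x,y)f(y)\,dy$ on complex $L^2(\mathbf R)$, and put $t=t_1$, $T=T_1$.

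The numerical radius of a bounded operator $A$ is $w(A)=\sup_{\|f\|=1}|\langle Af,f\rangle|$. We use $\|A\|\le 2w(A)$ and Berger's power inequality $w(A^j)\le w(A)^j$ (see Pearcy (1966)). Together they give

$$\|A^j\|\le2w(A)^j,\qquad j\ge0. \tag{2.2}$$

An *extremal sequence* is a sequence of pairs $(\Gamma_l,f_l)$ with $\Gamma_l\in\mathcal G$, $f_l\ge0$, $\|f_l\|=1$ and $\langle Tf_l,f_l\rangle\to1$. Operators applied to $f_l$ are always those of $\Gamma_l$. The Fourier representation in the next proof is a standard device for Schur multipliers; see Birman and Solomyak (2003).

LEMMA 2.1. *For every $\Gamma\in\mathcal G$ the operators $T_\lambda$ are bounded, and $w(T)\le1$. Along every extremal sequence, $\|T_\lambda f_l-f_l\|+\|T_\lambda^*f_l-f_l\|\to0$ for each $\lambda>0$.*

PROOF. Let $H$ be the Hilbert transform, with kernel $1/[\pi(x-y)]$. Its truncations to $|x-y|>\delta$ are uniformly bounded and converge strongly to $H$. The operator $(I+iH)/2$ is an orthogonal projection, and hence so is

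$$P_\tau=e^{i\tau\Gamma}\,\frac{I+iH}2\,e^{-i\tau\Gamma},\qquad\tau\in\mathbf R.$$

Put $m(\tau)=\lambda/(\lambda-i\tau)$. Then $m'$ is integrable, and Fourier inversion gives

$$\int m'(\tau)e^{-i\tau s}d\tau=2\pi i\lambda s e^{-\lambda s}1\{s>0\}.$$

In particular $\int m'=0$. It follows that $T_\lambda=\int m'(\tau)P_\tau\,d\tau$. Indeed, test both sides on continuous functions of compact support, truncate $H$, apply Fubini's theorem and let $\delta\to0$. Since $t_\lambda\geq 0$, the integral operator is bounded and the identity extends to $L^2$.

Let $Q_\tau=P_\tau$ for $\tau>0$ and $Q_\tau=I-P_\tau$ for $\tau<0$. As $\int_{-\infty}^0m'=1$,

$$T_\lambda-I=\int\operatorname{sgn}(\tau)\,m'(\tau)\,Q_\tau\,d\tau. \tag{2.3}$$

For $\lambda=1$ and $f\ge0$, taking real parts gives

$$\|f\|^2-\langle Tf,f\rangle=\int\frac{2|\tau|}{(1+\tau^2)^2}\|Q_\tau f\|^2d\tau\ge0. \tag{2.4}$$

For general $f$ we have $|\langle Tf,f\rangle|\le\langle T|f|,|f|\rangle$, so $w(T)\le1$.

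Along an extremal sequence, (2.4) shows that the functions $\tau\mapsto\|Q_\tau f_l\|\le1$ tend to zero locally in measure. The last assertion follows from (2.3), its adjoint, and dominated convergence. □

The next lemma says that near equality forces $\Gamma$ to be nearly affine where $f$ lives. For $0<\varepsilon<1$, call a point $x$ *$\varepsilon$-flat* if there is $a>0$ such that

$$e^{-\varepsilon}a\le k(y,z)\le e^{\varepsilon}a\quad\text{whenever }|s(x,y)|,|s(x,z)|\le1/\varepsilon\text{ and }s(y,z)\ge\varepsilon.$$

These points form a closed set.

LEMMA 2.2. *Along an extremal sequence let $\nu_l(dx,dy)=f_l(x)t(x,y)f_l(y)\,dx\,dy$. Then*

(i) *the image of $\nu_l$ under $s$ converges weakly to the standard exponential law;*

(ii) *$\nu_l\{(x,y): x\text{ is not }\varepsilon\text{-flat}\}\to0$ for each $\varepsilon$.*

PROOF. For $\lambda\ge1$ we have $\int e^{-(\lambda-1)s}d\nu_l=\langle T_\lambda f_l,f_l\rangle/\lambda\to1/\lambda$. This proves (i).

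Given $(\Gamma,f)$, call $x$ *$j$-regular* if $0<f(x)<\infty$ and both $T_\lambda f(x)$ and $T_\lambda^*f(x)$ are within $f(x)/j$ of $f(x)$ for $\lambda=1,\dots,j$. By Lemma 2.1 and Chebyshev's inequality, the integral of $f_l^2$ over the points that are not $j$-regular tends to zero. The marginal densities $f_lTf_l$ and $f_lT^*f_l$ of $\nu_l$ are within $o(1)$ of $f_l^2$ in $L^1$. In view of (i), it suffices to prove the following claim.

*For all $\varepsilon,\delta\in(0,1)$ there is $j$, independent of $(\Gamma,f)$, such that $x$ is $\varepsilon$-flat whenever $x,x'$ are $j$-regular and $\delta\le s(x,x')\le1/\delta$.*

Suppose not, and take a counterexample $(\Gamma_j,f_j,x_j,x_j')$ for each $j$. Passing to a subsequence, assume $r_j=s(x_j,x_j')\to r\in(0,\infty)$. Use $u=s(x_j,y)$ as a coordinate, and set

$$Y_j(u)=\frac{y-x_j}{x_j'-x_j},\qquad\kappa_j=\frac{f_j(x_j)}{f_j(x_j')}.$$

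The function $Y_j$ is increasing, with $Y_j(0)=0$ and $Y_j(r_j)=1$. Let $\sigma_j$ and $\sigma_j'$ be the images under $y\mapsto u$ of

$$k(x_j,y)\frac{f_j(y)}{f_j(x_j)}\,dy\qquad\text{and}\qquad k(x_j',y)\frac{f_j(y)}{f_j(x_j')}\,dy.$$

By regularity, the integral of $e^{-\lambda|u|}$ against $\sigma_j$ over either half-line tends to $1/\lambda$, for every positive integer $\lambda$. Apply the method of moments in the variable $e^{-|u|}\in[0,1]$. It shows that $\sigma_j$ converges weakly to Lebesgue measure on compact intervals avoiding $0$. The same holds for $\sigma_j'$ on compact intervals avoiding $r$. By the definition of $k$,

$$\frac u{u-r_j}\,\sigma_j'(du)=\rho_j(u)\,\sigma_j(du),\qquad\text{where }\rho_j=\frac{\kappa_jY_j}{Y_j-1}.$$

Now $\rho_j$ is decreasing on each side of $r_j$. So for $u\ne0,r$, the value $\rho_j(u)$ lies between the $\sigma_j$-averages of $\rho_j$ over short intervals to the left and right of $u$. Therefore $\rho_j(u)\to u/(u-r)$.

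We have $\rho_j>\kappa_j$ on $(r_j,\infty)$ and $\rho_j<\kappa_j$ on $(-\infty,0)$. Since $u/(u-r)\to1$ as $u\to\pm\infty$, this forces $\kappa_j\to1$. Hence $Y_j(u)\to u/r$, and the convergence is locally uniform by monotonicity. So for large $j$ the point $x_j$ is $\varepsilon$-flat, with $a=r/(x_j'-x_j)$. This is a contradiction. □

We now connect $T$ with spacings. Let $n\ge2$, let $F$ have a smooth positive density $g$ on the circle, and take $\Gamma(x)=n\int_0^xg$. Then $\Gamma(x+1)=\Gamma(x)+n$.

A *configuration* $\omega$ is a set of $N\ge1$ points of the circle. It has $N$ cells, each of which lifts to an interval $(x,y)$ of the line. Let $d\omega$ be $1/N!$ times Lebesgue measure on $N$-tuples, summed over $N$, and define

$$W(d\omega)=\prod_{\text{cells}}t(x,y)\,d\omega.$$

The masses of the cells add up to $n$. Consequently

$$W(N=n)=p_n\,E\Lambda_n^\circ(F),\qquad p_n=\frac{e^{-n}n^n}{n!}\sim\frac1{\sqrt{2\pi n}}. \tag{2.5}$$

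LEMMA 2.3. *Let $h$ be a Borel function on $\{x<y\}$ with values in $[0,1]$ and $h(x+1,y+1)=h(x,y)$. Let $\theta\ge0$, and let $\tilde T$ have kernel $\tilde t=(1+\theta h)t$. Then*

$$\int_{N=n}\prod_{\rm cells}(1+\theta h)\,dW\le2\pi(1+\theta)^2w(\tilde T)^{n-2}.$$

PROOF. Mark one of the $n$ points and call it $y$. By (2.2), $n$ times the left side is

$$\int_0^1\big\langle\tilde T^{n-2}\tilde t(\cdot,y+1),\,\tilde t(y,\cdot)\big\rangle dy\le2(1+\theta)^2w(\tilde T)^{n-2}\int_0^1\|t(\cdot,y)\|\,\|t(y,\cdot)\|\,dy.$$

Writing $s(x,y)=\int_x^yd\Gamma(u)$ shows that

$$t(x,y)\le\int_{u<y}e^{-s(u,y)}\frac{1\{x<u\}}{y-x}\,d\Gamma(u).$$

By Minkowski's inequality, $\|t(\cdot,y)\|\le\int_{u<y}e^{-s(u,y)}(y-u)^{-1/2}d\Gamma(u)$. A symmetric bound holds for $\|t(y,\cdot)\|$. Thus

$$\int_0^1\|t(\cdot,y)\|\,\|t(y,\cdot)\|\,dy\le\iiint_{u<y<v,\ 0\le y<1}\frac{e^{-s(u,v)}}{\sqrt{(y-u)(v-y)}}\,dy\,d\Gamma(u)\,d\Gamma(v).$$

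By periodicity, the restriction $0\le y<1$ may be replaced by $0\le u<1$. The integrals in $y$, $v$ and $u$ then contribute $\pi$, $1$ and $n$, respectively. □

Fix $\varepsilon\in(0,1)$ and $R\ge1$. Call a cell $(x,y)$ *bad* if $x$ is not $\varepsilon$-flat or $s(x,y)<\varepsilon$. Call $\omega$ *typical* if $N=n$, at most $2\varepsilon n$ cells are bad, and $\sum_{\rm cells}(s-R)_+\le2e^{-R}n$.

LEMMA 2.4. *$W(N=n,\ \omega\text{ is not typical})$ tends to zero exponentially fast in $n$, uniformly in $F$.*

PROOF. Consider the two choices

$$h=1\{\text{bad}\},\ \ \beta=\varepsilon;\qquad\qquad h=(1-s/R)_+,\ \ \beta=1-(1-e^{-R})/R.$$

In both, Lemma 2.2 gives $\limsup\int h\,d\nu_l\le\beta$ along every extremal sequence. Let $\beta<\beta'<\beta''$. Then there is $\delta\in(0,1)$ such that, for all $\Gamma\in\mathcal G$ and all unit vectors $f\ge0$,

$$\langle Tf,f\rangle\ge1-\delta\quad\text{implies}\quad\iint h(x,y)f(x)t(x,y)f(y)\,dx\,dy\le\beta'.$$

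For $0<\theta\le\delta$, this and Lemma 2.1 give

$$w(\tilde T)\le\max\{1+\theta\beta',(1+\theta)(1-\delta)\}=1+\theta\beta'.$$

Since $1+\theta h\ge(1+\theta)^h$, Lemma 2.3 yields

$$W\Big(N=n,\ \sum_{\rm cells}h\ge\beta''n\Big)\le8\pi\left[\frac{1+\theta\beta'}{(1+\theta)^{\beta''}}\right]^n.$$

The bracket is less than one for small $\theta$. In the first case take $\beta''=2\varepsilon$. In the second take $\beta''=\beta+e^{-R}/R$, and note that $\sum(s-R)_+=n-Rn+R\sum h$. □

## 3. Moment theorems

Lemma 2.3 already bounds $W(N=n)$ by a constant. By (2.5), the sharp result requires the bound $(1+o(1))/\sqrt{2\pi n}$. We obtain it by showing that the relevant part of $W$ has total mass at most about one, and that on this part $N$ is about as spread out as a Poisson variable of mean $n$.

THEOREM 3.1. *For all $n$, $1\le c_n\le17\sqrt n$. Moreover $c_n\to1$ as $n\to\infty$. In particular $c_*=\sup_nc_n<\infty$.*

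PROOF. Clearly $c_1=1$. For $n\ge2$, (2.5), Lemma 2.1 and Lemma 2.3 with $\theta=0$ give

$$c_n\le2\pi/p_n\le(2\pi)^{3/2}e^{1/24}\sqrt n\le17\sqrt n.$$

For the limit, fix $\eta\in(0,1/4)$. Choose $R,L\ge1$ with $2e^{-R}+(R+1)/L\le\eta/2$. Then choose $\varepsilon\le\eta/(8L)$, subject to one more smallness condition in Step 2 that depends only on $\eta$ and $L$. All estimates below are uniform in $F$.

For $n\ge2L$, divide the circle into $\lfloor n/L\rfloor$ arcs of equal mass, called *windows*. This mass lies in $[L,2L]$. A window $J$ is *flat* if it contains an $\varepsilon$-flat point. In that case there is $a=a_J$ with

$$e^{-\varepsilon}a\le k(y,z)\le e^\varepsilon a\quad\text{for all }y,z\in J\text{ with }s(y,z)\ge\varepsilon. \tag{3.1}$$

Given $\omega$, the *core* of $J$ is the interval from the first to the last point of $\omega$ in $J$. Let $b_J$ be its mass, with $b_J=0$ if $J$ contains fewer than two points. Call $J$ *good* if it is flat, $b_J\ge1$, and each cell in its core has mass at least $\varepsilon$.

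*Step 1: good cores carry almost all the mass.* Let $\omega$ be typical. A cell that lies in no core contains an endpoint of a window. There are at most $n/L$ such cells, so their total mass is at most $Rn/L+2e^{-R}n$. Cores with $b_J<1$ have total mass at most $n/L$. Any other window that is not good has a bad cell in its core, so these windows have total mass at most $4L\varepsilon n$. Hence

$$\sum_{J\text{ good}}b_J\ge(1-\eta)n. \tag{3.2}$$

*Step 2: the number of points inside a good core.* Fix an interval $[y,z]$ of mass $b\in[1,2L]$ in a flat window. Let $q_j$ be the integral of $\prod t$ over the increasing placements of $j$ points in $(y,z)$ for which all $j+1$ cells have mass at least $\varepsilon$.

By (3.1), $a(z-y)$ lies between $be^{-\varepsilon}$ and $be^\varepsilon$. Also, every subinterval of length at least $\varepsilon e^\varepsilon/a$ has mass at least $\varepsilon$. Therefore

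$$e^{-\varepsilon(j+1)}\frac{\big(be^{-\varepsilon}-(j+1)\varepsilon e^\varepsilon\big)_+^j}{j!}\le\frac{e^b}a\,q_j\le e^{\varepsilon(j+1)}\frac{(be^\varepsilon)^j}{j!}.$$

Normalize $(q_j)$ to a probability law $(\bar q_j)$, with characteristic function $\chi$. The bounds show that, as $\varepsilon\to0$,

$$\sum_j(1+j^2)\,\big|\bar q_j-e^{-b}b^j/j!\big|\to0,$$

uniformly in $\Gamma$ and in the interval. Since $1-\cos j\theta\le j^2(1-\cos\theta)$, it follows that

$$|\chi(\theta)|^2=e^{-2b(1-\cos\theta)}+o(1)(1-\cos\theta),$$

uniformly also in $\theta$. Replacing $b$ by $(1-\eta)b$ increases the exponential by at least $2\eta e^{-8L}(1-\cos\theta)$. So we can fix $\varepsilon$ small enough that

$$|\chi(\theta)|\le e^{-(1-\eta)b(1-\cos\theta)}\quad\text{for all }\theta. \tag{3.3}$$

*Step 3: cutting the circle.* Let $\zeta$ be a point of a flat window $J$. Let $A_\zeta$ be the set of configurations, of any size, in which the cell $(x,y)$ containing $\zeta$ lies in $J$ and has $s(\zeta,y)\ge\varepsilon$. For $\zeta$ outside the flat windows put $A_\zeta=\emptyset$. We claim that

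$$W(A_\zeta)\le e^{2\varepsilon}. \tag{3.4}$$

Lift $J$ to the line and set

$$\varphi(x)=ae^{-s(x,\zeta)}1\{x\in J,\ x<\zeta\},\qquad\psi(y)=e^{-s(\zeta,y)}1\{y\in J,\ s(\zeta,y)\ge\varepsilon\}.$$

By (3.1), $t(x,y)/[\varphi(x)\psi(y)]\in[e^{-\varepsilon},e^\varepsilon]$ wherever the denominator is positive. Write $\varphi_d=\varphi(\cdot-d)$ and $S_M=\sum_{0\le j<M}\langle T^j\varphi_1,\psi\rangle$. A configuration in $A_\zeta$ consists of the cell $(x,y)$ and an increasing path from $y$ to $x+1$ inside $(\zeta,\zeta+1)$. Thus $W(A_\zeta)\le e^\varepsilon\sup_MS_M$.

Now take $d$ of the paths counted by $S_M$. Translate them by $0,1,\dots,d-1$, and join them by steps across $\zeta+1,\dots,\zeta+d-1$. The joined path has fewer than $dM$ steps and determines its pieces. By (2.2) and Lemma 2.1,

$$e^{-\varepsilon(d-1)}S_M^d\le\sum_{0\le j<dM}\langle T^j\varphi_d,\psi\rangle\le2dM\|\varphi\|\,\|\psi\|.$$

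Taking $d$th roots and letting $d\to\infty$ gives $S_M\le e^\varepsilon$. This proves (3.4).

*Step 4: conclusion.* If $W(A_\zeta)>0$, normalize the restriction of $W$ to $A_\zeta$ to a probability measure. Condition on

- all points in the window containing $\zeta$,
- the set of the other good windows, together with their cores, and
- all points in the remaining windows.

Membership in $A_\zeta$ depends only on the first item, and $W$ is a product over cells. So the numbers of points inside the other good cores are conditionally independent, with the laws of Step 2.

For typical $\omega$ these cores have total mass at least $(1-\eta)n-2L$, by (3.2). This lower bound is an event determined by the conditioning. Fourier inversion, (3.3) and (3.4) now give

$$W(A_\zeta\cap\{\text{typical}\})\le\frac{e^{2\varepsilon}}{2\pi}\int_{-\pi}^\pi e^{-(1-\eta)[(1-\eta)n-2L](1-\cos\theta)}d\theta=\frac{e^{2\varepsilon}+o(1)}{(1-\eta)\sqrt{2\pi n}}.$$

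Again by (3.2), for typical $\omega$ the set $\{\zeta:\omega\in A_\zeta\}$ has mass at least $(1-\eta)n-\varepsilon n\ge(1-2\eta)n$. Integrate the last display with respect to $d\Gamma(\zeta)/n$ over the circle. With Lemma 2.4 and (2.5), this gives

$$\limsup_{n\to\infty}c_n\le\frac{e^{2\eta}}{(1-\eta)(1-2\eta)}.$$

Let $\eta\downarrow0$. □

*Remark 3.1.* We have $c_2=1$. Given its length $\ell$, the arc from the first observation to the second is uniformly located. Its $F$-mass therefore has mean $\ell$, and $u(1-u)$ is concave. We do not know whether $c_n=1$ for all $n$, and the proof above gives no rate for $c_n-1$.

Write $K(F_0,F)$ for the Kullback–Leibler divergence $\int\log(dF_0/dF)\,dF_0$, taken to be infinite unless $F_0\ll F$. The following corollary transfers Chernoff bounds for $\sum h(X_i)$ to spacings, at the cost of the factor $c_n$.

COROLLARY 3.1. *For $h\in L^1(F_0)$, let $\mathcal S_n(h)$ be the sum of the $F_0$-averages of $h$ over the $n$ circular cells. Then*

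$$E\,\mathcal S_n(h)=n\int h\,dF_0,\qquad Ee^{\mathcal S_n(h)}\le c_n\Big(\int e^h\,dF_0\Big)^n.$$

*Also, $E\log\Lambda_n^\circ(F)\ge-nK(F_0,F)$ for every distribution $F$.*

PROOF. On the circle, $h\mapsto E\,\mathcal S_n(h)$ is a rotation invariant measure of total mass $n$. This gives the first assertion. Jensen's inequality in each cell shows that $e^{\mathcal S_n(h)}\le\Lambda_n^\circ(F)$ whenever $dF\ge e^hdF_0$. The second assertion follows from (2.1). For the third, we may assume $K(F_0,F)<\infty$ and take $h=-\log(dF_0/dF)$. □

For the usual ratio, the first moment is exactly the borderline.

THEOREM 3.2. *For each $\alpha\in(0,1)$ there is $C_\alpha<\infty$ such that $E\Lambda_n(F)^\alpha\le C_\alpha$ for all $n$, all continuous $F_0$ and all distributions $F$. On the other hand, for uniform $F_0$ there is an $F$ with a decreasing density on $(0,1]$ such that $E\Lambda_n(F)=\infty$ for all $n$.*

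PROOF. Take $F_0$ uniform, and write $U_j=X_{j,n}$ and $D_j=F_0(I_j)$.

For the second assertion let $F(u)=2/(2-\log u)$ on $(0,1]$. Its density decreases to $1/2$. So $\Lambda_n(F)\ge2^{-n}F(U_1)/U_1$, which has infinite mean.

For the first assertion put $p=\alpha/(1-\alpha)$, and fix an integer $m\ge2$ with $m>2p$. If $n<4m$, use $\Lambda_n\le\prod D_j^{-1}$, whose moment of order $\alpha$ is a finite Dirichlet integral. For $n\ge4m$ let

$$\xi=nU_m,\quad\xi'=n(1-U_{n+1-m}),\quad A=nF(U_m),\quad A'=n[1-F(U_{n+1-m})].$$

Let $M$ be the product of the ratios $F(I_j)/D_j$ over $m<j\le n+1-m$. Then

$$\Lambda_n(F)\le V\Big(\frac{AA'}{\xi\xi'}\Big)^mM,\qquad V=\prod_{j\le m}\frac{U_m}{D_j}\prod_{j>n+1-m}\frac{1-U_{n+1-m}}{D_j}.$$

The variable $V$ is independent of $(U_m,\dots,U_{n+1-m})$. Its law depends only on $m$, and $EV^\alpha<\infty$.

The function $h(u)=u^{-1+1/m}/(1+u)$ is decreasing on $(0,\infty)$ and has a finite integral $\kappa$. For integers $a,a'\ge0$ with $a+a'\le n$, form a measure $F_{a,a'}$ as follows. Remove the lowest $a/n$ and the highest $a'/n$ of the mass of $F$, and add the measure with density $h(nu)+h(n(1-u))$ on $(0,1)$. By (2.1),

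$$E\Lambda_n^\circ(F_{a,a'})\le c_*e^{2\kappa-a-a'}.$$

On the event $\{\lfloor A\rfloor=a,\ \lfloor A'\rfloor=a'\}$, no mass has been removed from the cells in $M$. On this event, therefore,

$$\Lambda_n^\circ(F_{a,a'})\ge M\Phi,\qquad \Phi=h(\xi)^{m-1}h(\xi')^{m-1}h(\xi+\xi').$$

Summing over $a,a'$ shows that $Z=(AA')^mM\Phi$ satisfies

$$EZ\le c_*e^{2\kappa}\Big(\sum_{a\ge0}(a+1)^me^{-a}\Big)^2.$$

Next, $Y=(\xi\xi')^{-m}/\Phi$ is at most $(\xi\xi')^{-2}(1+\xi+\xi')^{2m+2}$. The joint density of $(\xi,\xi')$ is at most $(\xi\xi')^{m-1}e^{-(\xi+\xi')/2}$. Since $m>2p$, the moment $EY^p$ is bounded uniformly in $n$. Independence and Hölder's inequality give

$$E\Lambda_n(F)^\alpha\le EV^\alpha\,(EZ)^\alpha(EY^p)^{1-\alpha}.\qquad\square$$

## 4. Posterior consistency and a test for unimodal distributions

Let $\Pi$ be a prior on the distributions on $\mathbf R$, with the Borel $\sigma$-field of weak convergence. The *spacings posteriors* are

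$$\Pi_n(dF)\propto\mathcal P_n(F)\,\Pi(dF),\qquad\Pi_n^\circ(dF)\propto\mathcal P_n^\circ(F)\,\Pi(dF).$$

Put $\mathcal C_\delta=\{F:K(F_0,F)\le\delta\}$ and

$$r_n=\inf_{\delta>0}\{n\delta-\log\Pi(\mathcal C_\delta)\}.$$

As usual, $F_0$ is in the *Kullback–Leibler support* of $\Pi$ if $\Pi(\mathcal C_\delta)>0$ for all $\delta>0$. In that case $r_n=o(n)$.

The next proof follows the pattern of Schwartz (1965) and Zhang (2006), with Theorem 3.1 in the role of (1.1).

THEOREM 4.1. *Let $F_0$ be continuous.*

(i) *If $r_n<\infty$, then*

$$E\int\|F-F_0\|_\infty^2\,\Pi_n^\circ(dF)\le\frac{r_n+8+\log c_n}n.$$

(ii) *If $F_0$ is in the Kullback–Leibler support of $\Pi$, then the mass that either posterior gives to any $\|\cdot\|_\infty$-neighborhood of $F_0$ tends to one in probability.*

(iii) *If in addition $F_0$ and $\Pi$-almost all $F$ have unimodal densities, the same holds for $L^1$-neighborhoods of the density of $F_0$.*

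PROOF. Let $\Delta_n$ be the Kolmogorov distance between $F_0$ and the empirical distribution. Fix $F$, put $d=\|F-F_0\|_\infty$, and choose an open or closed left half-line $A$ with $|F(A)-F_0(A)|=d$. Let $\theta=4[F_0(A)-F(A)]$ and $d\tilde F=e^{\theta1_A}dF$.

If $N_A$ observations fall in $A$, then at least $N_A-1$ circular cells lie in $A$ and at most $N_A+1$ meet it. Hence $\Lambda_n^\circ(\tilde F)\ge\Lambda_n^\circ(F)e^{\theta N_A-4}$. By Hoeffding's lemma, $\log\tilde F(\mathbf R)\le\theta F(A)+\theta^2/8$. Moreover

$$\theta\,[N_A/n-F(A)]-\theta^2/8\ge2d^2-4d\Delta_n\ge d^2-4\Delta_n^2.$$

So (2.1) gives

$$E\big[\Lambda_n^\circ(F)\,e^{nd^2-4n\Delta_n^2}\big]\le e^4c_n. \tag{4.1}$$

Let $V_n=\int\Lambda_n^\circ e^{nd^2}d\Pi$ and $Z_n^\circ=\int\Lambda_n^\circ\,d\Pi$. The inequality $P(n\Delta_n^2>x)\le2e^{-2x}$ of Massart (1990) gives $En\Delta_n^2\le1$. Integrating (4.1) over $F$ then shows that $V_n=O_P(1)$ and $E\log V_n\le8+\log c_n$.

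With $\rho=\Pi(\cdot\mid\mathcal C_\delta)$, Jensen's inequality gives

$$\log Z_n^\circ\ge\log\Pi(\mathcal C_\delta)+\int\log\Lambda_n^\circ\,d\rho. \tag{4.2}$$

By Corollary 3.1, $E\log Z_n^\circ\ge-r_n$. Since $n\int d^2\,d\Pi_n^\circ\le\log V_n-\log Z_n^\circ$, this proves (i), and also (ii) for $\Pi_n^\circ$.

For $\Pi_n$, let $Z_n=\int\Lambda_n\,d\Pi$ and $D_j=F_0(I_j)$. From the definitions,

$$F(I_1)F(I_{n+1})\,\Lambda_n^\circ(F)\le\Lambda_n(F)\le(D_1^{-1}+D_{n+1}^{-1})\,\Lambda_n^\circ(F). \tag{4.3}$$

As $D_1^{-1}+D_{n+1}^{-1}=O_P(n)$, it suffices to prove $\log Z_n\ge-o_P(n)$.

The integral in (4.2) has mean at least $-n\delta$, and its positive part has mean at most $c_*$. By Markov's inequality it exceeds $-n\sqrt\delta$ with probability at least $1-\sqrt\delta-o(1)$. For $F\in\mathcal C_\delta$, Jensen's inequality also gives

$$\Big(D_1\log\frac{D_1}{F(I_1)}\Big)_+\le\int_{I_1}\Big(\log\frac{dF_0}{dF}\Big)_+dF_0\le\delta+1.$$

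The middle term tends to zero almost surely. Dominated convergence and $D_1^{-1}=O_P(n)$ imply $\int\log F(I_1)\,d\rho=o_P(n)$. The same holds for $I_{n+1}$. Apply the analogue of (4.2) for $Z_n$, use (4.3), and let $\delta\downarrow0$. This proves (ii).

For (iii), let distributions $F_l$ with unimodal densities converge uniformly to $F_0$. Every subsequence has a further subsequence along which the modes converge in $[-\infty,\infty]$. Convexity to the left of the mode and concavity to the right then force the densities to converge almost everywhere. By Scheffé's theorem they converge in $L^1$. So (iii) follows from (ii). □

Now let $\mathcal U$ be the class of all distributions with a unimodal Lebesgue density, the mode being unspecified. The universal test of Wasserman *et al.* (2020) divides by the maximized null likelihood. For the null hypothesis $\mathcal U$ this maximum is infinite, so the test never rejects. Wang and Ramdas (2026) construct e-values for monotonicity and unimodality by other means. Theorem 3.1 allows the maximized product of spacings to be used directly, with no grouping of the data and no bound on the peak. Put

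$$B_n=\frac{\int\mathcal P_n^\circ(F)\,\Pi(dF)}{\sup_{F\in\mathcal U}\mathcal P_n^\circ(F)},\qquad K_*=\inf_{F\in\mathcal U}K(F_0,F).$$

THEOREM 4.2. (i) *For every prior $\Pi$ and every $F_0\in\mathcal U$, $EB_n\le c_n$. Thus rejecting when $B_n\ge17\sqrt n/\alpha$ has level at most $\alpha$ for every $n$. Rejecting when $B_n\ge1/\alpha$ has level at most $\alpha(1+o(1))$, uniformly over $\mathcal U$.*

(ii) *Suppose $F_0\notin\mathcal U$ has a Lebesgue density $f_0$ and is in the Kullback–Leibler support of $\Pi$. Then $K_*>0$, and $P(B_n\ge e^{n\kappa})\to1$ for every $\kappa<K_*$.*

PROOF. We have $B_n=Z_n^\circ/\sup_{\mathcal U}\Lambda_n^\circ$. If $F_0\in\mathcal U$, the denominator is at least one, and (i) follows from Theorem 3.1.

In (ii), $K_*>0$ by Pinsker's inequality, because $\mathcal U$ is closed in $L^1$. The previous proof shows that $\log Z_n^\circ\ge-o_P(n)$. It remains to show, for each $\kappa<K_*$, that

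$$n^{-1}\log\sup_{\mathcal U}\Lambda_n^\circ\le-\kappa+o_P(1). \tag{4.4}$$

We use the compactness method of Wald (1949), in the form adapted to unimodal densities by Reiss (1973) and Shao and Hahn (1999).

Let $J_i$ be the circular cell with right endpoint $X_i$, and put $R_i(F)=F(J_i)/F_0(J_i)$. Let $\phi_L$ be the logarithm truncated to $[-L,L]$. Then $\log x\le\phi_L(x)+3e^{-L/3}x^{1/3}$. By the arithmetic-geometric mean inequality, every distribution $F$ satisfies

$$\frac3n\sum_iR_i(F)^{1/3}\le1+\frac2n\sum_i[nF_0(J_i)]^{-1/2}=:\Xi_n.$$

The variables $\Xi_n$ do not depend on $F$ and have bounded means.

Let $\mathcal K$ be the set of pairs $(m,f)$, where $m\in[-\infty,\infty]$ and $f$ is a subdensity that is unimodal about $m$. When $m$ is infinite, $f=0$. Metrize convergence of $m$ together with local convergence in measure of $f$. By Helly's theorem, $\mathcal K$ is compact.

Fix $(m,f)\in\mathcal K$, and let $\mathcal V_\delta$ be the open ball of radius $\delta$ about it. Define

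$$S_\delta(x)=\sup\{\tilde f(y):|y-x|<\delta,\ (\tilde m,\tilde f)\in\mathcal V_\delta\}.$$

Monotonicity on each side of the mode shows that $S_\delta(x)\downarrow f(x)$ as $\delta\downarrow0$, at every continuity point $x\ne m$. Also $\int\log(f/f_0)\,dF_0\le-K_*$, since $f$ is either zero or a multiple, at most one, of a unimodal density. Given $L_0$, we can therefore choose $L\ge L_0$ and then $\delta>0$ such that

$$\int\phi_L(S_\delta/f_0)\,dF_0<-\kappa.$$

Almost surely $J_1$ shrinks to $X_1$, and $F_0(J_1)/|J_1|\to f_0(X_1)>0$. So the supremum of $R_1(F)$ over those $F\in\mathcal U$ represented in $\mathcal V_\delta$ has upper limit at most $S_\delta(X_1)/f_0(X_1)$. By exchangeability, bounded convergence and the law of large numbers, uniformly over these $F$,

$$n^{-1}\log\Lambda_n^\circ(F)\le-\kappa+o_P(1)+e^{-L_0/3}\,\Xi_n.$$

Finitely many such balls cover $\mathcal K$, and $L_0$ is arbitrary. This proves (4.4). □

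*Remark 4.1.* The exponent $K_*$ cannot be improved, by the classical change of measure argument (see Bahadur (1971)). Let $B_n'\ge0$ be any statistics with mean at most $C$ under every member of $\mathcal U$, and let $\kappa>K_*$. Choose $F\in\mathcal U$, with density $f$, and $\kappa'$ such that $K(F_0,F)<\kappa'<\kappa$. Then, under $F_0$,

$$P(B_n'\ge e^{n\kappa})\le P\Big(\prod_{i=1}^n\frac{f_0(X_i)}{f(X_i)}>e^{n\kappa'}\Big)+Ce^{-n(\kappa-\kappa')}\to0.$$
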